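# Infinitely many hidden variables in Subset Simulation: the limit of a whole run and its rate of convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Simulation estimates small failure probabilities from Markov chain samples. Au and Patelli split each Gaussian input into $m$ hidden variables. They showed that, for a symmetric proposal of finite variance, one candidate of the independent-component Metropolis algorithm becomes Gaussian as $m\to\infty$. We strengthen this to a quantitative theorem for an entire adaptive run, valid for every symmetric proposal density. A run of $T$ candidates on $n$ inputs, started in a failure event of probability $p$, is within total variation distance $CT^5(\sqrt n+\ln^{3/2}(1/p))/m$ of an explicit limit, where $C$ depends only on the proposal. For a single candidate, the term $\sqrt n/m$ is optimal for every proposal, and the term in $p$ is optimal whenever a certain fourth cumulant is non-zero. If the hidden variables are carried from step to step, the limit is not the Gaussian conditional sampling chain suggested by the one-step result. That chain is more efficient: for every bounded non-constant quantity, its asymptotic variance, if finite, is strictly below the lower limit of the variances obtained with hidden variables.

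**Keywords:** Hidden variables, Markov Chain Monte Carlo, Rare event, Subset Simulation, Total variation

## 1. Introduction

Assessing the risk of a complex system often comes down to finding the probability $P(F)$ that a vector $X$ of $n$ independent standard Gaussian inputs falls in a failure event $F\subset\mathbb R^n$. Direct Monte Carlo is too costly when this probability is small. Below, $\phi$ is the standard Gaussian density in any dimension, $\Phi$ is the one-dimensional distribution function, and $\bar\Phi=1-\Phi$.

### 1.1. Subset Simulation

Subset Simulation [1] approaches failure through a sequence of nested events. It starts from independent samples. At each level, the samples whose response exceeds an adaptively chosen threshold become the seeds of Markov chains, and these chains populate the next level. Each new sample is thus derived from an earlier one, chosen according to the values seen so far.

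### 1.2. Generation of conditional samples

Let $p^*$ be a probability density on $\mathbb R$ that is symmetric about zero. The original sampler [1] for the conditional distribution $\phi(\cdot|F)$ is the following.

> **Algorithm I (independent-component MCMC)**
>
> *Step I.* Independently for each component $z$ of the current sample, draw $W$ from $p^*$ and replace $z$ by $z+W$ with probability $\alpha(z,W)=\min\{1,\phi(z+W)/\phi(z)\}$. The result is the candidate.
>
> *Step II.* Move to the candidate if it lies in $F$. Otherwise stay.

An alternative was proposed by Papaioannou et al. [3] and studied further in [4]. It is a case of the preconditioned Crank–Nicolson method [5].

> **Algorithm II (Gaussian conditional sampling)**
>
> *Step I.* Given the current sample $X$, draw the candidate from $N(aX,(1-a^2)I)$.
>
> *Step II.* As in Algorithm I.

Au and Patelli [2] connected the two. They wrote each input as a normalized sum of $m$ hidden variables and applied Algorithm I to those. For $p^*$ of finite variance, they showed that the conditional distribution of one candidate tends to that of Algorithm II, with

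$$a=1-2\int_0^\infty w^2\,\bar\Phi(w/2)\,p^*(w)\,dw. \tag{1}$$

They gave no error bound, and they interpreted Algorithm II as the limit of the whole sampler.

### 1.3. Objectives and key findings

We determine the limit of a whole run and the number of hidden variables needed to reach it.

* For every symmetric $p^*$, an adaptive run converges in total variation at rate $1/m$. The bound is polynomial in the length of the run and uniform over failure events of given probability (Theorem 1).
* For one candidate, the dependence on $m$ and $n$ is optimal. So is the dependence on $P(F)$, provided a fourth cumulant $\beta$ of the Metropolis step is non-zero (Theorem 2).
* When the hidden variables are retained, the limit differs from Algorithm II already at the second step. Algorithm II has strictly smaller asymptotic variance for bounded non-constant quantities, whenever that variance is finite (Theorem 3).

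Several earlier ideas are related. Gonçalves [6] proved a weak central limit theorem for one application of a product operator, which is close to the one-step result of [2]. Gaussian fluctuation limits of independent Markov particles are classical [7], as is the memory created by aggregating autoregressions [8]. Our density estimate uses the tilted Fourier inversion of saddlepoint theory [9,10], which was extended to growing dimension in [11,12]. The main theorem of [12] assumes that the characteristic function decays at infinity, and this fails here because Metropolis steps can be rejected. We use the standard device of splitting off an absolutely continuous part, as in [13]. The non-strict inequality in Theorem 3 is in the spirit of the comparison between marginal and pseudo-marginal chains [14]. To our knowledge, Theorems 1–3 are new.

Section 2 sets up the problem, Section 3 states the results and Section 4 gives examples. The proofs are in Sections 5–7, with one-step calculations in the Appendix.

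## 2. Equivalent problem with hidden variables

As in [2], where $m$ is called $n'$, let $Z=(Z_{ij})$ be an $n\times m$ array of independent standard Gaussian variables, and put

$$X_i=(LZ)_i=m^{-1/2}\sum_{j=1}^m Z_{ij}.$$

Step I of Algorithm I is applied to all entries of $Z$. Step II tests whether the candidate $Z'$ satisfies $LZ'\in F$. For simplicity the same $p^*$ is used in every row. The letters $c,C$ denote positive constants that depend only on $p^*$ and may change from line to line.

### 2.1. Adaptive runs

A *run of length $T$* consists of arrays $Z^0,\dots,Z^T$. Its *record* is $(Y_0,\dots,Y_T)$, where $Y_t=LZ^t$.

At time $t\ge1$, a measurable *rule* looks at $Y_0,\dots,Y_{t-1}$ and either selects a parent $\pi(t)<t$ or selects none. In the first case $Z^t$ is generated from $Z^{\pi(t)}$ by Step I. In the second it is a fresh standard Gaussian array. The parent relations form a forest.

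Choosing the most recently accepted sample as the parent gives Algorithm I. A complete Subset Simulation run with a fixed number of levels is another example, including its adaptive thresholds. The record contains the rejected candidates as well as the accepted ones.

We write $\mathbb P_m^x$ for the law of the record when $Z^0$ is standard Gaussian conditional on $LZ^0=x$. We write $\mathbb P_m^F$ for its average over $x\sim\phi(\cdot|F)$.

### 2.2. Correlations of one hidden variable

Let $K$ be the transition kernel of one hidden variable in Step I. It is a self-adjoint contraction on $L^2(\phi)$. With $\iota(z)=z$, the spectral theorem gives a probability measure $\mu$ on $[-1,1]$ such that

$$\rho_k:=\langle\iota,K^k\iota\rangle=\int\lambda^k\,\mu(d\lambda).$$

For one stationary step $z\to z'$ of $K$, define the fourth cumulants

$$\beta=E[(z^3-3z)z'],\qquad \gamma=E[z^2z'^2]-1-2a^2 .$$

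The Appendix shows that, for every symmetric density $p^*$,

$$\rho_1=a,\qquad a^2<\rho_2<1,\qquad \gamma>0. \tag{2}$$

It also shows that $\beta>0$ if $p^*$ is supported in $[-1,1]$, as in the examples of [2].

## 3. Limiting distribution of a run

For a forest, define $\Sigma_{vw}=\rho_k$ if the vertices $v,w$ are at distance $k$, and $\Sigma_{vw}=0$ if they lie in different trees. This matrix is positive definite by Lemma 1 below.

> **Algorithm III (limit of the run)**
>
> At time $t$, apply the rule and form $\Sigma$ for the forest on $\{0,\dots,t\}$.
>
> Independently for each $i$, draw $Y_{t,i}$ from the conditional distribution of the last coordinate of $N(0,\Sigma)$, given that the other coordinates equal $Y_{0,i},\dots,Y_{t-1,i}$.

Let $\mathbb P^x_\infty$ and $\mathbb P^F_\infty$ be the laws of its record when $Y_0=x$ and when $Y_0\sim\phi(\cdot|F)$. Let $d_{TV}$ denote total variation distance.

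**Theorem 1.** *For every symmetric density $p^*$ there is a constant $C$ such that, for all $n,m,T\ge1$, every rule and almost every $x\in\mathbb R^n$,*

$$d_{TV}(\mathbb P_m^x,\mathbb P_\infty^x)\le C\,T^5\,\frac{\sqrt n+\|x\|_6^3}{m}. \tag{3}$$

*Moreover, for every measurable $F$ with $P(F)>0$,*

$$d_{TV}(\mathbb P_m^F,\mathbb P_\infty^F)\le C\,T^5\,\frac{\sqrt n+\ln^{3/2}(1/P(F))}{m}. \tag{4}$$

A first candidate with parent $0$ has law $N(ax,(1-a^2)I)$ under Algorithm III. The case $T=1$ therefore gives the limit of [2] in total variation, with a rate and without the variance assumption. If different rows use different proposals, the proof applies row by row, with a constant depending on the set of proposals used.

### 3.1. Optimality of the rate

**Theorem 2.** *Let $T=1$ and $\pi(1)=0$, so that the record is the current sample and its candidate.*

*(a) For every symmetric $p^*$, all $n,m\ge1$ and $F=\mathbb R^n$,*
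$$d_{TV}(\mathbb P_m^F,\mathbb P_\infty^F)\ge c\min\{1,\sqrt n/m\}.$$

*(b) Suppose $\beta\ne0$. There are $b_0,c_0>0$, depending only on $p^*$, such that for $F=\{x_1>b\}$ with $b_0\le b\le c_0m^{1/3}$,*
$$d_{TV}(\mathbb P_m^F,\mathbb P_\infty^F)\ge cb^3/m .$$
*Furthermore, for all $n,m\ge1$ and $0<p\le1$,*

$$\sup_{F:\,P(F)\ge p}d_{TV}(\mathbb P_m^F,\mathbb P_\infty^F)\asymp\min\Big\{1,\frac{\sqrt n+\ln^{3/2}(1/p)}{m}\Big\}, \tag{5}$$

*with implied constants depending only on $p^*$.*

We do not claim that the power $T^5$ is optimal.

### 3.2. Comparison with Algorithm II

Fix $F$ with $P(F)>0$. Consider two stationary chains: Algorithm I with $m$ hidden variables per input, and Algorithm II with $a$ given by (1). Denote their samples in $F$ by $X(0),X(1),\dots$. For a function $f$, let

$$r(2)=\operatorname{cov}\big(f(X(0)),f(X(2))\big),\qquad \sigma^2=\lim_{N\to\infty}\frac1N\operatorname{var}\sum_{t<N}f(X(t))\in[0,\infty].$$

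The subscripts $m$ and II indicate the chain.

**Theorem 3.** *For every symmetric $p^*$ and every bounded measurable $f$ that is not almost everywhere constant on $F$,*

$$\lim_{m\to\infty}r_m(2)>r_{\rm II}(2),\qquad \liminf_{m\to\infty}\sigma_m^2\ge\sigma_{\rm II}^2 .$$

*The second inequality is strict whenever $\sigma^2_{\rm II}<\infty$.*

In particular, the law of three consecutive samples never converges to that under Algorithm II. The theorem does not say that the gap is large, so it is compatible with the close numerical agreement reported in [2].

Algorithm II is the limit if the hidden variables are redrawn, conditionally on $X$, before every step. To see this, apply (4) with $T=1$ at each step and add the errors. For $T$ stationary steps, this gives (4) with $T$ in place of $T^5$ and Algorithm II in place of Algorithm III.

### 3.3. Infinite-dimensional interpretation

Attach to each input a Gaussian white noise $\mathcal W$ on $[-1,1]$ with intensity $\mu$. Update it by

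$$\mathcal W'(d\lambda)=\lambda\,\mathcal W(d\lambda)+\sqrt{1-\lambda^2}\,\mathcal N(d\lambda),$$

where $\mathcal N$ is an independent copy, and observe only $\mathcal W([-1,1])$. On any fixed forest the observations have covariance $\Sigma$, so by the adaptivity argument of Section 5.5 they follow Algorithm III. Algorithm II results from replacing $\mu$ by a point mass at its mean. By (2), $\mu$ itself is never a point mass.

## 4. Illustrative examples

### 4.1. Standard Gaussian response

Take $n=1$, $F=\{x>b\}$ and $p^*$ uniform on $[-1,1]$, as in the first example of [2]. Then $\beta>0$. For $b_0\le b\le c_0m^{1/3}$, Theorems 1 and 2 show that the one-step error lies between $cb^3/m$ and $Cb^3/m$. The number of hidden variables must therefore grow like the cube of the threshold to keep this error at a fixed small level.

### 4.2. An arbitrarily large loss of efficiency

Take $n=1$, $F=\mathbb R$ and $f(x)=x$. With hidden variables, the correlation at lag $k$ is exactly $\rho_k$ for every $m$. Under Algorithm II it is $a^k$.

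Let $p^*$ be uniform on $\{w:\,||w|-2|\le\epsilon\}$, and let $g(z)=\sin\pi z$. Then $\langle\iota,g\rangle=\pi e^{-\pi^2/2}$. Since $g$ has period 2, we also have $\langle g,(1-K)g\rangle\le\pi^2\epsilon^2/2$. The variational formula (19), applied to multiples of $g$, gives

$$\sigma_m^2\ge4e^{-\pi^2}\epsilon^{-2}-1\quad\text{for all }m.$$

As $\epsilon\to0$, however, $a\to1-4\bar\Phi(1)$, so $\sigma^2_{\rm II}=(1+a)/(1-a)$ stays bounded.

## 5. Derivation of limiting behavior

Sections 5.1–5.4 concern one row and a fixed forest on $\{0,\dots,d-1\}$, with $d\ge2$. No constant depends on the forest or on $d$.

Let $U\in\mathbb R^d$ list the values of one hidden variable along the forest, the roots being independent standard Gaussians. Every $U_v$ is standard Gaussian, and $U$ has the same law as $-U$. If $v,w$ lie $j$ and $l$ generations below their last common ancestor, then

$$E[U_vU_w]=\langle K^j\iota,K^l\iota\rangle=\rho_{j+l}.$$

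Thus $U$ has covariance $\Sigma$. The row of the record is $S=m^{-1/2}\sum_{j=1}^mU^j$, where the $U^j$ are independent copies of $U$.

### 5.1. Non-degeneracy

Put $p_0=\min(p^*,1)$ and $\psi(u)=Ee^{iu\cdot U}$.

**Lemma 1.** *For all $u\in\mathbb R^d$,*

$$\|u\|_1^2\le Cd\,u^{\mathsf T}\Sigma u,\qquad 1-|\psi(u)|^2\ge c\,d^{-2}\min\{1,\|u\|_1^2\}. \tag{6}$$

*Proof.* We have $\Sigma=\int\Sigma_\lambda\,\mu(d\lambda)$, where $\Sigma_\lambda$ is the covariance of the following vector. With independent standard Gaussians $\xi_v$, set $V_v=\xi_v$ at roots and $V_v=\lambda V_{\pi(v)}+\sqrt{1-\lambda^2}\,\xi_v$ elsewhere.

Define $s_v=u_v+\lambda\sum_{\pi(w)=v}s_w$, starting from the leaves. The coefficient of $\xi_v$ in $u\cdot V$ is $s_v$ at a root and $\sqrt{1-\lambda^2}\,s_v$ elsewhere. Also $\|u\|_1\le2\|s\|_1\le2\sqrt d\,\|s\|_2$. Hence

$$u^{\mathsf T}\Sigma_\lambda u\ge(1-\lambda^2)\|u\|_1^2/(4d).$$

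Integrating over $\lambda$ and using $\rho_2<1$ gives the first inequality.

For the second, note that $K(z,dz')\ge p_0(z'-z)e^{-z'^2/2}dz'$. Hence $K^2(z,\cdot)$ dominates the density

$$e^{-z'^2/2}\int p_0(y-z)\,p_0(z'-y)\,e^{-y^2/2}dy .$$

This is continuous in $(z,z')$ because $p_0\in L^2(\mathbb R)$, and positive at $(0,0)$ by symmetry. It is therefore bounded below on some square $[-h_0,h_0]^2$.

For complex $f$, define the seminorm $[f]^2=E|f(z)-f(z')|^2$, with $z,z'$ independent and uniform on $[-h_0,h_0]$. With norms in $L^2(\phi)$, we have $[f]\le C\|f\|$. Also $[fg]\le[f]+[g]$ when $|f|,|g|\le1$. Further,

$$\|f\|^2-\|Kf\|^2=\tfrac12\iint|f(z)-f(z')|^2\phi(z)K^2(z,dz')\,dz\ge c[f]^2 .$$

Since $(1-K^2)^2\ge0$, we have $\|Kf\|^2-\|K^2f\|^2\le\|f\|^2-\|Kf\|^2$. Therefore

$$[f]^2+[Kf]^2\le C(\|f\|^2-\|Kf\|^2). \tag{7}$$

Define recursively $f_v(z)=e^{iu_vz}\prod_{\pi(w)=v}Kf_w(z)$. Then $|f_v|\le1$, and $\psi(u)$ is the product of $\int f_v\phi$ over the roots.

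We claim that $\|Kf_v\|\ge|\psi(u)|$ for all $v$. At a root, $\|Kf_v\|\ge|\int f_v\phi|\ge|\psi(u)|$. For a child $w$ of $v$, we have $|Kf_w|\ge|f_v|$ pointwise, so $\|Kf_w\|\ge\|f_v\|\ge\|Kf_v\|$. The claim follows by induction.

Put $\Delta^2=1-|\psi(u)|^2$. By (7), $[f_v]$ and $[Kf_v]$ are at most $C\Delta$. Also $\|1-|f_v|^2\|^2\le1-\|f_v\|^2\le\Delta^2$. The identity

$$e^{iu_vz}=f_v\prod_{\pi(w)=v}\overline{Kf_w}+e^{iu_vz}(1-|f_v|^2)$$

now gives $[e^{iu_vz}]\le C(1+n_v)\Delta$, where $n_v$ is the number of children of $v$. On the other hand,

$$[e^{iu_vz}]^2=2-2\Big(\frac{\sin h_0u_v}{h_0u_v}\Big)^2\ge c\min\{1,u_v^2\}.$$

Summing $\min\{1,|u_v|\}\le C(1+n_v)\Delta$ over $v$ gives $\min\{1,\|u\|_1\}\le Cd\Delta$. ∎

### 5.2. Moment generating function

For $\zeta\in\mathbb C^d$, let $M(\zeta)=Ee^{\zeta\cdot U}$. The dot product is bilinear throughout.

**Lemma 2.** *For $\|\zeta\|_1\le1/5$ we have $|M(\zeta)|\le3/2$ and $M(\zeta)=\exp\{\tfrac12\zeta^{\mathsf T}\Sigma\zeta+R(\zeta)\}$, where*

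$$|R(\zeta)|\le C\|\zeta\|_1^3\sum_{v\ge1}|\zeta_v| . \tag{8}$$

*Proof.* By convexity, $Ee^{|\zeta\cdot U|}\le Ee^{\|\zeta\|_1|U_0|}$. So $M$ is entire, and $|M-1|\le1/2$ on the ball $\|\zeta\|_1\le2/5$. On this ball, $R=\ln M-\frac12\zeta^{\mathsf T}\Sigma\zeta$ is analytic and bounded by 1. It is even and has no terms of degree 0 or 2.

Schwarz's lemma on complex lines gives $|R(\zeta)|\le C\|\zeta\|_1^4$. Cauchy's estimate then gives $|\partial_vR(\zeta)|\le C\|\zeta\|_1^3$ for $\|\zeta\|_1\le1/5$. Since $U_0$ is exactly Gaussian, $R(\zeta_0,0,\dots,0)=0$. Integrating along the segment from this point to $\zeta$ proves (8). ∎

### 5.3. Joint density

Rejections make the law of $S$ partly singular, and $p^*$ may be unbounded. We deal with both by a small modification of Step I.

If $w$ and $z$ have opposite signs, then $\alpha(z,w)\ge e^{-w^2/2}$. Hence

$$K=\nu K_1+(1-\nu)K_2,\qquad \nu=\int_0^\infty p_0(w)e^{-w^2/2}dw\in(0,\tfrac12],$$

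where $K_1,K_2$ are Markov kernels and every $K_1(z,\cdot)$ has a density bounded by $1/\nu$. Each move can thus be made by tossing an independent coin, with $K_1$ used on heads.

Single out two disjoint blocks of $m_1=\lfloor m/3\rfloor$ hidden variables. In the *modified step*, the coins of each block are conditioned to show at least one head. This changes one step of one row by at most $2(1-\nu)^{m_1}$ in total variation.

On the fixed forest, the modification amounts to conditioning on an event $G$ that depends only on the coins and satisfies $P(G^c)\le2d(1-\nu)^{m_1}$.

Given $G$, the vector $B=\sum_jU^j$, summed over one block, has a density $q_B\le\nu^{-d}$. Indeed, condition on the coins and on all values at vertices before $v$. Then $B_v$ is a sum of independent variables, one of which has density at most $1/\nu$. Given $G$, the two blocks are independent, so $S$ has a continuous density.

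Write $\Sigma=AA^{\mathsf T}$, with $A$ lower triangular and of positive diagonal. We call the coordinates of $A^{-1}S$ the *innovations*. The first of them is $S_0$. Let $q$ be their continuous joint density given $G$. For $\eta\in\mathbb R^d$, put

$$r(\eta)=\Big(1+\frac1d\sum_{v\ge1}\eta_v^2\Big)^{1/2},\qquad \varepsilon(\eta)=\frac{d^4}{m}(1+|\eta_0|)^3\,r(\eta)^4 .$$

**Lemma 3.** *There are $C_0,\varepsilon_0>0$, depending only on $p^*$, such that if $m\ge C_0d^5$ and $\varepsilon(\eta)\le\varepsilon_0$, then for all $y\in\mathbb R^d$,*

$$|q(y)-\phi(y)|\le C\,\varepsilon(\eta)\,\phi(\eta)\,e^{-\eta\cdot(y-\eta)} . \tag{9}$$

*Proof.* We choose a small $\delta$ first, then a small $\varepsilon_0$, then a large $C_0$. Write $\varepsilon=\varepsilon(\eta)$ and $r=r(\eta)$. For $\xi\in\mathbb R^d$, put

$$\omega=\eta+i\xi,\qquad \zeta=\theta+iu=(A^{\mathsf T})^{-1}\omega/\sqrt m,\qquad s=|\xi|/\sqrt d .$$

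Let $\widetilde M(\omega)=E[e^{\omega\cdot A^{-1}S}\mid G]$. Without the conditioning, this expectation equals $M(\zeta)^m$. Also $m\zeta^{\mathsf T}\Sigma\zeta=\omega\cdot\omega$. By Fourier inversion of $e^{\eta\cdot y}(q(y)-\phi(y))$, it suffices to prove

$$(2\pi)^{-d/2}e^{-|\eta|^2/2}\int\big|\widetilde M(\omega)-e^{\omega\cdot\omega/2}\big|\,d\xi\le C\varepsilon . \tag{10}$$

*Preliminary bounds.* The matrix $(A^{\mathsf T})^{-1}$ fixes the first coordinate vector. By (6), $\|(A^{\mathsf T})^{-1}y\|_1\le C\sqrt d\,|y|$ for all real $y$. Hence

$$\sqrt m\,\|\theta\|_1\le Cd(1+|\eta_0|)r,\qquad \sqrt m\sum_{v\ge1}|\theta_v|\le Cdr,\qquad \sqrt m\,\|u\|_1\le Cds. \tag{11}$$

In particular, $\|\theta\|_1^2\le C\varepsilon/d^2$. The definition of $\varepsilon$ also gives $|\eta|^2\le\varepsilon m/d^3$. By Jensen's inequality and (8),

$$1\le M(\theta)^m\le M(2\theta)^{m/2}\le Ce^{|\eta|^2}. \tag{12}$$

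Hadamard's inequality gives $\det A\le1$, so $d\xi\le m^{d/2}du$. For large $C_0$ we have $P(G^c)\le e^{-cm}\le1/2$. We split the integral according to the region $D=\{\xi:\|u\|_1\le\delta/\sqrt d\}$.

*Main term on $D$.* By (8) and (11),

$$m|R(\zeta)|\le C\varepsilon(1+s)+Cm\|u\|_1^4,\qquad m\|u\|_1^4\le C\min\{\varepsilon s^4,\ \delta^2|\xi|^2\}.$$

Thus $m|R|\le C\varepsilon(1+s)^4$ throughout $D$. For small $\delta$ and $\varepsilon_0$, we also have $m|R|\le1$ when $s\le2$, and $m|R|\le|\xi|^2/16$ when $s>2$. In the latter case $|\xi|^2>4d$, so

$$(1+s)^4e^{m|R|}\le Ce^{|\xi|^2/8}\le Ce^{|\xi|^2/4-d/2}.$$

With $M(\zeta)^m$ in place of $\widetilde M(\omega)$, the contribution of $D$ to (10) is therefore

$$\int_D|e^{mR(\zeta)}-1|\,\phi(\xi)\,d\xi\le C\varepsilon\,(1+2^{d/2}e^{-d/2})\le C\varepsilon .$$

*Effect of conditioning on $D$.* By the Cauchy–Schwarz inequality and (12),

$$|\widetilde M(\omega)-M(\zeta)^m|\le M(2\theta)^{m/2}\sqrt{P(G^c)/P(G)}\le Ce^{|\eta|^2-cm}.$$

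The volume of $D$ is at most $m^{d/2}$.

*Gaussian term outside $D$.* Here (11) gives $|\xi|^2\ge cm/d^2$. By Markov's inequality for $e^{|\xi|^2/4}$, the contribution to (10) is at most $2^{d/2}e^{-cm/d^2}$.

*The term $\widetilde M$ outside $D$.* Let $U'$ be an independent copy of $U$. Then

$$\begin{aligned}M(\theta)^2-|M(\zeta)|^2&=E\big[e^{\theta\cdot(U+U')}\{1-\cos u\cdot(U-U')\}\big]\\&\ge e^{-1}\big\{1-|\psi(u)|^2-2P(\theta\cdot(U+U')<-1)\big\}.\end{aligned}$$

By (6), $1-|\psi(u)|^2\ge c\delta^2/d^3$. By Markov's inequality for the fourth moment, the probability is at most $C\|\theta\|_1^4\le C\varepsilon_0^2/d^4$. Since $M(\theta)\le3/2$, for small $\varepsilon_0$ we obtain

$$|M(\zeta)|\le M(\theta)e^{-c/d^3}.$$

Now $\widetilde M(\omega)=M_B(\zeta)^2M(\zeta)^{m-2m_1}$, where $M_B(\zeta)=\int e^{\zeta\cdot y}q_B(y)\,dy$. Plancherel's identity gives

$$\int|M_B(\theta+iu)|^2du=(2\pi)^d\int e^{2\theta\cdot y}q_B(y)^2dy\le2(2\pi/\nu)^dM(2\theta)^{m_1}.$$

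Together with (12) and $m-2m_1\ge m/3$, this yields

$$\int_{D^c}|\widetilde M(\omega)|\,d\xi\le(Cm)^d\,e^{|\eta|^2-cm/d^3}.$$

*Conclusion.* The last three contributions total at most $(Cm)^de^{|\eta|^2-cm/d^3}$, with $c$ independent of $\varepsilon_0$ once $\varepsilon_0$ is small. Take $\varepsilon_0\le c/2$, so that $|\eta|^2\le cm/(2d^3)$. Since $m\ge d^5$, we have $m/d^4\ge m^{1/5}$. The total is then at most

$$\big(Cm\,e^{-cm^{1/5}/2}\big)^d\le1/m\le\varepsilon$$

when $C_0$ is large. This proves (10). ∎

### 5.4. Conditional distribution of the last innovation

We use the Hellinger distance $H(f,g)=\|\sqrt f-\sqrt g\|_2$. It satisfies $d_{TV}\le H\le\sqrt{2d_{TV}}$, and $H^2$ is subadditive over product measures.

Fix values $\eta^-\in\mathbb R^{d-1}$ of the earlier innovations, and put $\varepsilon^-=\varepsilon(\eta^-,0)$. Let $h(w)=q(\eta^-,w)/\phi(\eta^-)$. The conditional density of the last innovation is $\tilde h=h/\int h$. We set $\tilde h=\phi$ if the integral is zero or infinite.

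**Lemma 4.** *If $m\ge C_0d^5$, then $H(\tilde h,\phi)\le C\varepsilon^-$ for every $\eta^-$. If in addition $\varepsilon^-$ is below a constant $\varepsilon_1>0$ depending only on $p^*$, then*

$$\int(1+w^2)\,|\tilde h(w)-\phi(w)|\,dw\le C\varepsilon^- . \tag{13}$$

*Proof.* Since $H\le\sqrt2$, we may assume $\varepsilon^-\le\varepsilon_1\le\varepsilon_0/4$. Define $\ell\ge1$ by $\varepsilon^-(1+\ell^2)^2=\varepsilon_0$, and note that $\varepsilon(\eta^-,w)\le\varepsilon^-(1+w^2)^2$.

Apply (9) at $y=(\eta^-,w)$. Take $\eta=y$ if $|w|\le\ell$, and $\eta=(\eta^-,\ell\operatorname{sgn}w)$ otherwise. This gives

$$|h(w)-\phi(w)|\le\begin{cases}C\varepsilon^-(1+w^2)^2\phi(w),&|w|\le\ell,\\ C\phi(\ell)e^{-\ell(|w|-\ell)},&|w|>\ell.\end{cases}$$

Also $(1+\ell^2)\phi(\ell)\le C(1+\ell^2)^{-4}\le C(\varepsilon^-)^2$. So (13) holds with $h$ in place of $\tilde h$, and

$$\int(\sqrt h-\sqrt\phi)^2\le\int_{|w|\le\ell}\frac{(h-\phi)^2}{\phi}+\int_{|w|>\ell}|h-\phi|\le C(\varepsilon^-)^2 .$$

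Finally $\int h=1+O(\varepsilon^-)$, so for small $\varepsilon_1$ normalization preserves both bounds. ∎

### 5.5. Proof of Theorem 1

We may assume $m\ge C_0(T+1)^5$ and $m\ge\sqrt n$, since otherwise the bounds are trivial. Using the modified step throughout the run changes its law by at most

$$2nT(1-\nu)^{m_1}\le CT\sqrt n/m .$$

It therefore suffices to treat the modified run.

*Adaptivity.* Let $Z^0$ be standard Gaussian. Drive the adaptive run and a run on a prescribed forest by the same random numbers. They agree as long as the rule selects the prescribed parents, and whether it does so is determined by the record. Hence the density of the adaptive record at $y$ is the fixed-forest density for the forest selected along $y$.

On a fixed forest the rows are independent. So, given the past, the coordinates of $Y_t$ are independent, with the conditional laws described in Section 5.4 for $d=t+1$. This identifies the law of the modified run for almost every $Y_0=x$.

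Algorithm III has the same form, with $\phi$ in place of $\tilde h$. Under it the innovations $\eta_{t,i}$, $t\ge1$, are independent standard Gaussians, whatever the rule. Here we use that the triangular factor $A$ at one time is the leading block of the factor at the next.

*Summing the errors.* Replace the conditional laws one time step at a time, and apply Lemma 4 to each row. The distance between the modified run and Algorithm III is then at most

$$C\sum_{t=1}^TE_\infty^x\Big(\sum_{i=1}^n(\varepsilon^-_{t,i})^2\Big)^{1/2},\qquad \varepsilon_{t,i}^-=\frac{(t+1)^4}{m}(1+|x_i|)^3\Big(1+\frac1{t+1}\sum_{v=1}^{t-1}\eta_{v,i}^2\Big)^2 .$$

By Jensen's inequality, $E_\infty^x(\varepsilon^-_{t,i})^2\le CT^8(1+x_i^6)/m^2$. A second application, to the square root, gives (3).

*Conditioning on failure.* We use Gaussian concentration [15]: if $g$ is 1-Lipschitz, then $P(g(X)>Eg(X)+z)\le e^{-z^2/2}$ for $z\ge0$. The function $\|x\|_6$ is 1-Lipschitz and has mean at most $(15n)^{1/6}$. With $\Lambda=\ln(1/P(F))$, it follows that

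$$P\big(\|X\|_6>(15n)^{1/6}+\sqrt{2\Lambda}+z\ \big|\ X\in F\big)\le e^{-z^2/2}.$$

Hence $E[\|X\|_6^3\mid X\in F]\le C(\sqrt n+\Lambda^{3/2})$. Averaging (3) over $x$ gives (4). ∎

## 6. Derivation of lower bounds

Let $E_m$ and $E_\infty$ refer to one coordinate $(X,X')$ of the current sample and its candidate, with $X$ standard Gaussian.

### 6.1. Dependence on dimension

Apply Lemma 4 with $d=2$, remove the modification and integrate over $X$. This shows that the two laws of $(X,X')$ are at Hellinger distance at most $C/m$. For bounded $m$ the statement is trivial. By the Cauchy–Schwarz inequality,

$$|E_mg-E_\infty g|\le\frac Cm\big(E_m|g|^2+E_\infty|g|^2\big)^{1/2}. \tag{14}$$

Let $\Xi=X^2X'^2$. Its moments are bounded uniformly in $m$, because $X$ and $X'$ are standard Gaussian. Additivity of cumulants gives $E_m\Xi-E_\infty\Xi=\gamma/m$.

Let $\chi_m$ and $\chi_\infty$ be the characteristic functions of $\Xi$. Applying (14) to $e^{iv\Xi}-1-iv\Xi$ gives

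$$\chi_m(v)-\chi_\infty(v)=iv\gamma/m+O(v^2/m).$$

Also $\chi_\infty(v)=1+O(v)$ and $|\chi_\infty(v)|^2\ge1-Cv^2$. Since $\gamma>0$, for small $v$ we have

$$n\ln\frac{\chi_m(v)}{\chi_\infty(v)}=\frac{nv\gamma}m\,(i+O(v)). \tag{15}$$

Take $v=v_0\min\{n^{-1/2},m/n\}$, with $v_0$ a small constant. Then $|\chi_\infty(v)|^n\ge1/2$, and the modulus of (15) lies between $cnv/m$ and $1/2$. For $F=\mathbb R^n$ the coordinates are independent, so

$$2\,d_{TV}(\mathbb P_m^F,\mathbb P_\infty^F)\ge|\chi_m(v)^n-\chi_\infty(v)^n|\ge c\,nv/m=c\,v_0\min\{1,\sqrt n/m\}.$$

This proves Theorem 2(a).

### 6.2. Dependence on rarity

Given $X=x$, each hidden variable has law $N(x/\sqrt m,\,1-1/m)$. Hence

$$E_m[X'\mid X=x]=\sqrt m\,\Psi(x/\sqrt m,\,1-1/m),$$

where $\Psi(\theta,v)$ is the mean of $K\iota$ under $N(\theta,v)$.

The function $K\iota$ is odd, and it grows at most linearly by (21). So $\Psi$ is smooth for $v>0$ and odd in $\theta$. Differentiating the Gaussian density gives $\partial_\theta\Psi(0,1)=a$ and $\partial^3_\theta\Psi(0,1)=\beta$. For $m\ge2$ and $1\le x\le\sqrt m$, Taylor's formula yields

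$$E_m[X'-ax\mid X=x]=\frac{\beta x^3}{6m}+O\Big(\frac xm+\frac{x^5}{m^2}\Big). \tag{16}$$

By (21), $E_m[X'^2\mid X=x]\le Cm$ in this range. For large $m$, conditioning on $G$ therefore changes the mean (16) by $O(\sqrt m\,e^{-cm})=O(1/m)$.

Now suppose $\beta\neq0$ and $b_0\le x\le2c_0m^{1/3}$, with $b_0$ large and $c_0$ small. Then $m$ is large, (13) applies, and the first term in (16) dominates. The last innovation is $(X'-ax)/\sqrt{1-a^2}$, so

$$\Big|\int w(\tilde h-\phi)\,dw\Big|\ge cx^3/m,\qquad \int w^2|\tilde h-\phi|\,dw\le Cx^3/m .$$

The Cauchy–Schwarz inequality gives $\int|\tilde h-\phi|\ge cx^3/m$. Removing the modification costs only $e^{-cm}$. Hence the two conditional laws of $X'$ given $X=x$ are at total variation distance at least $cx^3/m$.

For $F=\{x_1>b\}$ with $b_0\le b\le c_0m^{1/3}$, we have $P(X_1\le2b\mid F)\ge1/2$. The current sample has the same law under $\mathbb P_m^F$ and $\mathbb P_\infty^F$, so their distance is the average of the conditional distances. It is therefore at least $cb^3/m$.

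It remains to prove (5). The upper bound is (4). For the lower bound, put

$$b=\min\{\sqrt{\ln(1/p)},\ c_0m^{1/3}\}.$$

If $b\ge b_0$, then $\bar\Phi(b)\ge e^{-b^2}\ge p$, and the half-space gives the lower bound $c\min\{1,\ln^{3/2}(1/p)/m\}$. If $b<b_0$, that quantity is at most $C/m$ and is covered by part (a). Combining with part (a) proves (5). ∎

## 7. Derivation of the comparison

The proof uses one statistic of the hidden variables that $X$ does not capture. Let $Z$ be a standard Gaussian array, let $Z'$ be its candidate, and put

$$V_i=m^{-1/2}\sum_{j=1}^m(K\iota-a\iota)(Z_{ij}).$$

Define $X'$ and $V'$ from $Z'$ in the same way as $X$ and $V$ from $Z$.

By the central limit theorem, $(X,V,X',V')$ converges weakly to a centred Gaussian vector. By reversibility, its law is unchanged when primed and unprimed variables are exchanged. In this section $E$ refers to that limit.

For every $m$, the vectors $X$ and $X'$ are exactly standard Gaussian. Approximation in $L^1(\phi)$ therefore shows that expectations of $g_1(X)g_2(X')g_3(V,V')$ converge, for bounded measurable $g_1,g_2$ and bounded continuous $g_3$. All passages to the limit below involve finite sums of such terms.

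In the limit, $X$ is independent of $(N,V)$, where $N=X'-aX$, and $\operatorname{cov}(N,V)=(\rho_2-a^2)I$. By (2),

$$V=\vartheta N+V^\perp,\qquad \vartheta=\frac{\rho_2-a^2}{1-a^2}>0, \tag{17}$$

with $V^\perp$ Gaussian and independent of $(X,N)$.

Let $\mathcal H$ be the set of real functions $h(x,v)=h_1(x)h_2(v)$, where $h_1$ is bounded and measurable, $h_2$ is bounded and continuous, and $Eh_2(V)=0$. Then $E[h(X,V)\mid X]=0$.

**Lemma 5.** *If $\Gamma(X,X')$ is square integrable, antisymmetric and not almost surely zero, then $E[\Gamma\,h(X,V)]\ne0$ for some $h\in\mathcal H$.*

*Proof.* Suppose not. By linearity we may take $h_1=e^{i\omega_1\cdot x}$ and $h_2=e^{i\omega_2\cdot v}-Ee^{i\omega_2\cdot V}$. Use (17) and cancel the non-zero factor $Ee^{i\omega_2\cdot V^\perp}$. With $k(X)=E[\Gamma\mid X]$, this gives

$$E\big[(\Gamma-k(X))\,e^{i\omega_1\cdot X+i\vartheta\omega_2\cdot N}\big]=0\quad\text{for all }\omega_1,\omega_2 .$$

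Uniqueness of Fourier transforms gives $\Gamma=k(X)$ almost surely. The pair $(X,X')$ has a positive density, so antisymmetry gives $k(x)=-k(x')$ for almost every $(x,x')$. Thus $k=0$, a contradiction. ∎

Centre $f$ under $\phi(\cdot|F)$ and extend it by zero outside $F$. Inner products and norms now refer to the stationary laws of the two chains, whose operators are $Q_m$ and $Q_{\rm II}$. For a function $g(x,v)$, put

$$\nabla g=\{g(X',V')-g(X,V)\}\,1_F(X)\,1_F(X').$$

### 7.1. Covariance at lag two

The limit of $r_m(2)$ exists by Theorem 1. By reversibility, for every bounded $g$,

$$r_m(2)=\|Q_mf\|^2\ge2\langle Q_mf,g\rangle-\|g\|^2 .$$

Take $g=Q_{\rm II}f+\tau h$, with $h\in\mathcal H$ and $\tau\in\mathbb R$. The inner product $\langle Q_mf,g\rangle$ converges to $E[g(X,V)(f(X)+\nabla f)]/P(F)$. Using $E[h\mid X]=0$, we get

$$\lim_mr_m(2)\ge r_{\rm II}(2)+\frac{2\tau E[h\nabla f]-\tau^2E[h^21_F(X)]}{P(F)} . \tag{18}$$

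Since $f$ is not constant on $F$, we have $\nabla f\ne0$. Lemma 5 supplies $h$ with $E[h\nabla f]\ne0$. A small $\tau$ of the same sign makes the last term of (18) positive.

### 7.2. Asymptotic variance

For a stationary reversible chain with operator $Q$ and a centred $f\in L^2$, the spectral theorem gives the standard formula (see [16])

$$\tfrac12(\sigma^2+\|f\|^2)=\sup_g\big\{2\langle f,g\rangle-\langle g,(1-Q)g\rangle\big\}. \tag{19}$$

The supremum may be restricted to bounded $g$, and both sides may be infinite. Define

$$J(g)=P(F)^{-1}E\big[2f(X)g(X,V)-\tfrac12(\nabla g)^2\big].$$

The supremum $J^*$ of $J$ over bounded functions of $x$ alone equals $\frac12(\sigma_{\rm II}^2+\|f\|^2)$.

Take such a function $g$, and use $g+\tau h$ as a test function in (19) for $Q_m$. Exchange symmetry gives $E[\nabla g\nabla h]=-2E[h\nabla g]$, and we also have $E[fh]=0$. Therefore

$$\liminf_m\tfrac12(\sigma_m^2+\|f\|^2)\ge J(g)+\frac{2\tau E[h\nabla g]-\frac12\tau^2E(\nabla h)^2}{P(F)} . \tag{20}$$

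Taking $\tau=0$ proves the non-strict inequality.

Suppose $J^*<\infty$, and let $g_k$ be a maximizing sequence. The identity

$$J\Big(\frac{g_k+g_l}2\Big)=\frac{J(g_k)+J(g_l)}2+\frac{E(\nabla g_k-\nabla g_l)^2}{8P(F)}$$

shows that $\nabla g_k$ converges in $L^2$ to an antisymmetric function $\Gamma(X,X')$.

Testing with a small multiple of $f$ shows that $J^*>0$. If $\Gamma$ were zero, then $J(2g_k)\to2J^*>J^*$, which is impossible. So Lemma 5 supplies $h$ with $E[h\Gamma]\ne0$. Put $g=g_k$ in (20), let $k\to\infty$, and take $\tau$ small and of the same sign as $E[h\Gamma]$. The right side then exceeds $J^*$. This completes the proof of Theorem 3. ∎

## 8. Conclusions

For every symmetric proposal density, an adaptive run with retained hidden variables converges in total variation to Algorithm III at rate $1/m$. For one candidate and a proposal with $\beta\ne0$, the worst-case error is small exactly when $m$ is large compared with $\sqrt n+\ln^{3/2}(1/p)$.

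Algorithm II has the same first step as this limit, but it discards the memory held in the hidden variables. For bounded non-constant quantities, discarding it strictly lowers the asymptotic variance whenever that of Algorithm II is finite. The optimal dependence on the run length, and on rarity when $\beta=0$, is not determined here.

## Appendix. Expectations for one Metropolis step

Let $z\to z'$ be a stationary step of $K$. On acceptance, the increment $w=z'-z$ and the midpoint $u=(z+z')/2$ have joint sub-probability density $p^*(w)\phi(|u|+t)$, where $t=|w|/2$. Direct integration gives

$$\int\phi(|u|+t)\,du=2\bar\Phi(t),\qquad \int u^2\phi(|u|+t)\,du=2\{(1+t^2)\bar\Phi(t)-t\phi(t)\}.$$

In the expectations below, $t=|W|/2$ with $W\sim p^*$. All the integrands in $t$ are bounded, so no moment of $p^*$ is needed.

### A.1. The correlations $\rho_1$ and $\rho_2$

We have $1-\rho_1=\frac12E(z'-z)^2=4E[t^2\bar\Phi(t)]>0$. This agrees with (1), so $\rho_1=a<1$.

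Next, $1-\rho_2=E\operatorname{var}(z'\mid z)>0$, because $K(z,\cdot)$ has a non-zero absolutely continuous part.

The bound $\alpha(z,w)\le\exp\{-\frac12(|w|-2|z|)_+^2\}$ gives

$$|w|\,\alpha(z,w)\le C(1+|z|),\qquad w^2\alpha(z,w)\le C(1+z^2). \tag{21}$$

Since $K\iota(z)=z+E[W\alpha(z,W)]$, dominated convergence shows that $K\iota(z)/z\to1$ as $z\to\infty$. As $a<1$, the functions $K\iota$ and $a\iota$ differ on a half-line. Thus

$$\rho_2-a^2=\|K\iota-a\iota\|^2>0 .$$

### A.2. The cumulant $\beta$

Let $H_3(z)=z^3-3z$. Then $H_3(z')-H_3(z)=w(3u^2+t^2-3)$ and $E[zH_3(z)]=0$. Reversibility gives

$$\beta=-\tfrac12E[(H_3(z')-H_3(z))(z'-z)]=4E\big[t^3\{3\phi(t)-4t\bar\Phi(t)\}\big].$$

If $p^*$ is supported in $[-1,1]$, then $t\le1/2$. In that case $4t\bar\Phi(t)\le1<3\phi(1/2)\le3\phi(t)$, and so $\beta>0$.

### A.3. The cumulant $\gamma$

Since $z'^2-z^2=2uw$, we have $E[z^2z'^2]=3-2E[u^2w^2]$. With $\Theta(t)=\phi(t)-t\bar\Phi(t)$, the integrals above and Jensen's inequality give

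$$\gamma=16E[t^3\Theta(t)]-32\big(E[t^2\bar\Phi(t)]\big)^2\ge16E\big[t^3\{\Theta(t)-2t\bar\Phi(t)^2\}\big].$$

For $t>0$,

$$\Theta(t)=\int_t^\infty\bar\Phi(y)\,dy\ge\int_t^\infty\bar\Phi(y)\frac{\phi(y)}{\phi(t)}\,dy=\frac{\bar\Phi(t)^2}{2\phi(t)}>2t\bar\Phi(t)^2,$$

because $4t\phi(t)\le4\phi(1)<1$. Hence $\gamma>0$, which completes the proof of (2).
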